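# Sharp bounds on the choice of norm in the semilocal convergence of the Super-Halley method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semilocal convergence theorem of Prashanth and Gupta for the Super-Halley method involves a Kantorovich constant $a_0$ and a Hölder constant $b_0$. Both depend on the norm, although the iterates do not. We determine how much a change of norm can gain for systems in $\mathbb R^n$. For quadratic systems, no norm improves on the infimum of $a_0$ over inner product norms by more than a factor 2, and 2 is the best constant valid in all dimensions. For polynomial systems of any degree, one real recurrence relation characterizes, up to a boundary case, the corresponding factors for the derivatives at the starting point. For general systems with Hölder continuous second derivative, the largest gain in $b_0$ over inner product norms has exact order $\sqrt n$. Finally, every $\ell^r$ norm with $r\ne2$, including the maximum norm, can lose a power of $n$ for quadratic systems, even after the best linear change of variables.

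## 1. Introduction

Discretized integral equations and boundary value problems lead to nonlinear systems

$$F(x)=0,\tag{1}$$

where $F$ is defined on an open convex set $\Omega$. A semilocal theorem guarantees the convergence of an iterative method for (1) from data at the starting point $x_0$ and bounds on the derivatives of $F$. We consider the Super-Halley method

$$y_j=x_j-\Gamma_jF(x_j),\qquad x_{j+1}=y_j+\tfrac12L_j(I-L_j)^{-1}(y_j-x_j),\tag{2}$$

where $\Gamma_j=F'(x_j)^{-1}$ and $L_j=\Gamma_jF''(x_j)\Gamma_jF(x_j)$.

Ezquerro and Hernández [8] and Gutiérrez and Hernández [10] gave Kantorovich-type conditions for (2). Prashanth and Gupta [12] treated Hölder continuous $F''$ by recurrence relations. They assume

$$\|\Gamma_0\|\le\beta,\quad \|\Gamma_0F(x_0)\|\le\eta,\quad \|F''(x)\|\le M,\quad \|F''(x)-F''(y)\|\le K\|x-y\|^p$$

on $\Omega$, where $0<p\le1$ and $\Omega$ contains a ball $B(x_0,R\eta)$ with a suitable $R>1$. For $a_0=M\beta\eta$ and $b_0=K\beta\eta^{1+p}$, their convergence conditions are

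$$a_0\le r_0,\qquad b_0\le\Phi_p(a_0),\qquad \Phi_p(x)=\frac{(p+1)(p+2)(2x^4-9x^3+32x^2-32x+8)}{8(1-x)},\tag{3}$$

where $r_0\approx0.3808$ is the smallest positive zero of $\Phi_p$. They note that the analysis depends on the distance used, and they take the maximum norm in all their examples. The choice can decide whether the theorem applies.

**Example.** Let $F(s,t)=(s-1,\ t-50s^2)$ and $x_0=0$. The maximum norm gives $a_0=100$. The norm $\max(|s|,\varepsilon|t|)$ gives $a_0=100\varepsilon$ and $b_0=0$, so (3) holds for small $\varepsilon$.

This suggests asking how far the theorem can be improved by renorming, and whether a search through a familiar class of norms comes close to the best result.

The closest earlier work concerns linear maps. Rota and Strang [14] identified the best common bound for a family of matrices, over all norms, with its joint spectral radius. In dimension $n$, inner product norms lose at most a factor $\sqrt n$ (Ando and Shih [1]; Blondel, Nesterov and Theys [3]). For $m$ matrices they lose at most $\sqrt m$ (Blondel and Nesterov [2]). Rote [15] used invariant convex bodies to bound the growth of iterated bilinear maps, and Bui [4] studied this growth in general. For the constant $a_0$, a direct use of John's ellipsoid theorem gives a factor $n$. We know of no earlier bound independent of the dimension.

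We prove that for quadratic systems inner product norms lose at most a factor 2, which is sharp. This is the first case of a criterion for polynomial systems of any degree (Theorem 1). For general systems, the dimension enters through the Hölder constant, whose worst loss has order $\sqrt n$ (Theorem 2). Among the $\ell^r$ norms, taken in an arbitrary basis, only $r=2$ has a bounded loss for quadratic systems (Theorem 3).

Section 2 contains three lemmas. Section 3 constructs a norm from a matrix recurrence relation. The main theorems are stated in Section 4, where their upper bounds are proved. Three examples in Section 5 give the lower bounds, and Section 6 contains the conclusions.

## 2. Preliminary results

Let $F:\Omega\subseteq\mathbb R^n\to\mathbb R^n$, let $\Gamma_0$ exist, and suppose that $d=-\Gamma_0F(x_0)\neq0$. Given a norm on the domain, the norm $y\mapsto\|\Gamma_0y\|$ on the range minimizes both $a_0$ and $b_0$. This is the affine invariance principle of Deuflhard and Heindl [6]. We therefore put $\eta=\|d\|$ and

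$$a_0=\eta\sup_{x\in\Omega}\|\Gamma_0F''(x)\|,\qquad b_0=\eta^{1+p}\sup_{x\ne y\in\Omega}\frac{\|\Gamma_0(F''(x)-F''(y))\|}{\|x-y\|^p}.$$

Whenever the derivative exists, we also put

$$h_k=\eta^{k-1}\|\Gamma_0F^{(k)}(x_0)\|,\qquad k\ge2.$$

For a quadratic system, $a_0=h_2$ and $b_0=0$. For a cubic system with $p=1$, such as [12, Example 3], $b_0=h_3$. None of these constants changes when the norm is multiplied by a positive number.

An inner product norm is written $|\cdot|$, and its constants are written $\tilde\eta,\tilde a_0,\tilde b_0,\tilde h_k$. For $2\le q\le\infty$ and positive numbers $\lambda_k$, define

$$g(t)=\sum_{k=2}^q\frac{t^k}{\lambda_k^2}.\tag{4}$$

**Lemma 1.** *Let $q<\infty$ and $1+g(t)>t$ for all $t>0$. Then the sequence*

$$t_0=1,\qquad t_{j+1}=1+g(t_j)\tag{5}$$

*satisfies $t_j^{1/j}\to\infty$.*

*Proof.* The sequence increases and cannot have a finite limit. Also $t_{j+1}/\lambda_2^2\ge(t_j/\lambda_2^2)^2$, so its growth is eventually at least doubly exponential. ∎

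We write $P\preceq Q$ when $Q-P$ is positive semidefinite. For a norm $\|\cdot\|$ on $\mathbb R^n$, let

$$\mathcal C=\operatorname{conv}\{vv^T:\|v\|\le1\}.$$

This is a compact convex set containing $0$. We regard a $k$-linear map $B$ on $\mathbb R^n$ as an $n\times n^k$ matrix and put $B[P]=BP^{\otimes k}B^T$.

**Lemma 2.** *Let $P\succeq0$.*

*(i) If $P\preceq Q$, then $B[P]\preceq B[Q]$. If $u_iu_i^T\preceq P$ for $1\le i\le k$, then $y=B(u_1,\dots,u_k)$ satisfies $yy^T\preceq B[P]$.*

*(ii) If $P\in t\mathcal C$ and $\|B\|\le1$, then $B[P]\in t^k\mathcal C$.*

*(iii) If $P\in t\mathcal C$ and $xx^T\preceq P$, then $\|x\|^2\le t$.*

*(iv) Some positive definite $J\in\mathcal C$ satisfies $x^TJ^{-1}x\le n\|x\|^2$ for all $x$.*

*Proof.* Part (i) holds because Kronecker products preserve the order on positive semidefinite matrices.

For (ii) and (iii), write $P=\sum w_iv_iv_i^T$ with $w_i\ge0$, $\sum w_i=t$ and $\|v_i\|\le1$. Then $B[P]$ is the sum of the matrices $yy^T$, where $y=B(v_{i_1},\dots,v_{i_k})$, with weights $w_{i_1}\cdots w_{i_k}$. This gives (ii). If $xx^T\preceq P$ and $f$ is a functional of norm one, then $f(x)^2\le\sum w_if(v_i)^2\le t$. This gives (iii).

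Part (iv) is the theorem of Kiefer and Wolfowitz [11]. Let $J$ maximize the determinant on $\mathcal C$. For $\|v\|\le1$, the derivative of $\log\det((1-s)J+svv^T)$ at $s=0$ equals $v^TJ^{-1}v-n$, and it cannot be positive. ∎

The next lemma uses a volume argument in the spirit of Gluskin [9]. We write $\|A\|_r$ for the operator norm on $\ell^r_N$, and we need two standard facts.

First, if $G$ is an $N\times N$ matrix with independent centered normal entries of variance $1/N$, then $\|G\|_2\le3$ with probability tending to one [5].

Second, let $d\mu=|\det S|^{-N}dS$, which is a left and right invariant measure on the invertible matrices. For a nonnegative function $\psi$ of the singular values $s_1\ge\dots\ge s_N$, the Jacobian of the singular value decomposition [7] gives

$$\int\psi\,d\mu=c_N\int_{s_1>\dots>s_N>0}\psi\prod_{i<j}\Big(\frac{s_i}{s_j}-\frac{s_j}{s_i}\Big)\prod_i\frac{ds_i}{s_i}.\tag{6}$$

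Here $c_N=2^{-N}\prod_{k=1}^N\operatorname{area}(\mathbb S^{k-1})^2\le C^N$ for an absolute constant $C$.

**Lemma 3.** *Let $1\le r\le\infty$, $\gamma=|1/r-1/2|>0$ and $m=2+\lceil20/\gamma\rceil$. For all large $N$ there are $N\times N$ matrices $G_1,\dots,G_m$ with $\|G_i\|_2\le3$ such that*

$$\max_i\|SG_iS^{-1}\|_r>N^{\gamma/2}\quad\text{for every invertible }S.$$

*Proof.* Let the $G_i$ be independent copies of $G$. Put $\Lambda=N^{\gamma/2}$, and let $\omega(S)$ be the probability that $\|SGS^{-1}\|_r\le3\Lambda$. We bound $\omega(S)$ in two ways, for large $N$.

If $\|A\|_r\le3\Lambda$, then all columns of $A$ (for $r<2$) or all rows (for $r>2$) have $\ell^1$ norm at most $3\Lambda N^{1/2-\gamma}$. An $\ell^1_N$ ball of radius $\varrho$ has volume at most $(2e\varrho/N)^N$. Conjugation by $S$ preserves Lebesgue measure, and the density of $G$ is at most $N^{N^2/2}$. Hence

$$\omega(S)\le(6eN^{-\gamma/2})^{N^2}\le N^{-\gamma N^2/4}.\tag{7}$$

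Next write $S=U\operatorname{diag}(s_i)W$ with $U,W$ orthogonal. The matrix $\hat G=WGW^T$ has the same distribution as $G$. Since $\|A\|_2\le\sqrt N\|A\|_r$, the event defining $\omega(S)$ forces $|\hat G_{ij}|\le3\Lambda\sqrt N\,s_j/s_i$ for all $i<j$. These conditions are independent, and each has probability at most $3\Lambda Ns_j/s_i\le N^2s_j/s_i$. Thus

$$\omega(S)\le N^{N^2}\prod_{i<j}\frac{s_j}{s_i}.\tag{8}$$

Let $\mathcal S=\{S:1/2\le s_N\le2\}$. From (6) and (8),

$$\int_{\mathcal S}\omega^2d\mu\le c_NN^{2N^2}\int_{1/2}^2\Big(\int_{s_N}^\infty\frac{s_N}{s}\frac{ds}{s}\Big)^{N-1}\frac{ds_N}{s_N}\le N^{3N^2}.$$

Together with (7) and the choice of $m$, this gives $\int_{\mathcal S}\omega^md\mu\le N^{-2N^2}$. By Fubini's theorem, this integral is the expectation of

$$V=\mu\{S\in\mathcal S:\max_i\|SG_iS^{-1}\|_r\le3\Lambda\}.$$

Suppose now that $\max_i\|S_0G_iS_0^{-1}\|_r\le\Lambda$ for some $S_0$, scaled to have smallest singular value one. If all entries of $E$ have modulus at most $1/(2N)$, then $\|E\|_r\le1/2$ and $\|E\|_2\le1/2$. So $(I+E)S_0$ belongs to the set measured by $V$. The invariance of $\mu$ gives

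$$V\ge N^{-N^2}(3/2)^{-N^2}\ge(2N)^{-N^2}.$$

By Markov's inequality, this has probability at most $(2/N)^{N^2}$. Hence both required properties hold with probability tending to one. ∎

## 3. Recurrence relations

Let $\|d\|=1$, and let $B_k$ be $k$-linear maps with $\|B_k\|\le1$. Suppose that $\delta,t>0$ satisfy

$$1+\delta+g(t)\le t.\tag{9}$$

With $J$ from Lemma 2, define

$$P_0=0,\qquad P_{j+1}=dd^T+\delta J+\sum_{k=2}^q\lambda_k^{-2}B_k[P_j].\tag{10}$$

This is a multilinear version of the lifting in [2]. A recurrence of the same form computes Gram matrices of weighted tree automata [13].

**Lemma 4.** *The sequence (10) converges to a positive definite matrix $P$. The norm $|x|=(x^TP^{-1}x)^{1/2}$ satisfies*

*(I) $|d|\le1$;*

*(II) $|B_k(u_1,\dots,u_k)|\le\lambda_k|u_1|\cdots|u_k|$ for every $k$;*

*(III) $\|x\|\le\sqrt t\,|x|$;*

*(IV) $|x|\le\sqrt{n/\delta}\,\|x\|$.*

*Proof.* If $P_j\in t\mathcal C$, Lemma 2(ii) shows that the sum in (10) converges and that

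$$P_{j+1}\in(1+\delta+g(t))\mathcal C\subseteq t\mathcal C.$$

Lemma 2(i) and induction show that the sequence increases. Hence it has a limit $P\in t\mathcal C$, and

$$P\succeq dd^T,\qquad P\succeq\lambda_k^{-2}B_k[P],\qquad P\succeq\delta J.$$

Now $|x|\le1$ is equivalent to $xx^T\preceq P$. The first inequality therefore gives (I), and the second gives (II) by Lemma 2(i). Lemma 2(iii) gives (III). Finally $P^{-1}\preceq\delta^{-1}J^{-1}$, which gives (IV). ∎

## 4. Renorming theorems

**Theorem 1.** *Let $g$ be given by (4).*

*(i) Suppose that $1+g(t)<t$ for some $t>0$. For every $n$, every system of class $C^q$ and every norm on $\mathbb R^n$, there is an inner product norm with $\tilde h_k\le\lambda_kh_k$ for all $2\le k\le q$.*

*(ii) Suppose that $q<\infty$ and $1+g(t)>t$ for all $t>0$. For any positive numbers $h_2,\dots,h_q$, there is a polynomial system of degree $q$, in some finite dimension, that has these constants in the $\ell^1$ norm and for which no such inner product norm exists.*

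*Proof.* For (i), scale the norm so that $\eta=1$ and choose $\delta$ satisfying (9). Apply Lemma 4 with $B_k=\Gamma_0F^{(k)}(x_0)/h_k$, taking $B_k=0$ if $h_k=0$. Conditions (I) and (II) give the assertion. Part (ii) is proved in Example 1. ∎

The criterion also covers Smale's invariant [16], which in our notation is $\alpha=\sup_{k\ge2}(h_k/k!)^{1/(k-1)}$.

**Corollary 1.** *In each row below, if $\lambda>\lambda_*$, then for every system and every norm some inner product norm satisfies the stated inequalities. If $\lambda<\lambda_*$, this fails for some system in some finite dimension.*

| Systems | Inequalities | $\lambda_*$ |
|---|---|---|
| quadratic | $\tilde a_0\le\lambda a_0$ | $2$ |
| cubic, $p=1$ | $\tilde h_2\le\lambda h_2$ and $\tilde b_0\le\lambda b_0$ | $\big(\frac{1+\sqrt5}2\big)^{5/2}=3.330\ldots$ |
| analytic | $\tilde\alpha\le\lambda\alpha$ | $1+\sqrt2$ |

*Proof.* For the first two rows, take all $\lambda_k=\lambda$. By Theorem 1, $\lambda_*^2$ is the minimum over $t>1$ of $t^2/(t-1)$ and of $(t^2+t^3)/(t-1)$, respectively. These minima occur at $t=2$ and $t=(1+\sqrt5)/2$.

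For the last row, take $q=\infty$, $\lambda_k=\lambda^{k-1}$ and $u=t/\lambda^2$. The inequality $1+g(t)<t$ becomes $\lambda^{-2}<u-u^2/(1-u)$ with $0<u<1$. The right side has maximum $(1+\sqrt2)^{-2}$, so Theorem 1(i) applies when $\lambda>1+\sqrt2$.

If $\lambda<1+\sqrt2$, the sets $\{t\ge0:1+g(t)\le t\}$ for $q=2,3,\dots$ are compact and nested, and their intersection is empty. One of them is therefore empty. Apply Theorem 1(ii) for that $q$ with $h_k=k!$. ∎

The recurrence also gives a lower bound for an individual equation, without any knowledge of a good norm.

**Corollary 2.** *Let $B=\Gamma_0F''(x_0)$. Let $\rho_*$ be the infimum of those $\rho>0$ for which*

$$P_0=0,\qquad P_{j+1}=dd^T+\varepsilon I+\rho^{-2}B[P_j]$$

*is bounded for some $\varepsilon>0$. Then $a_0\ge h_2\ge\rho_*/2$ in every norm. For each $\rho>\rho_*$, some inner product norm has $\tilde h_2\le\rho$.*

*Proof.* Take a norm with $\eta=1$, and let $\rho>2h_2$. There are $\delta,t>0$ with $1+\delta+(h_2/\rho)^2t^2\le t$. For small $\varepsilon$ we have $\varepsilon I\in\delta\mathcal C$, so $P_j\in t\mathcal C$ as in Lemma 4. Hence $\rho_*\le2h_2$.

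Conversely, if the sequence is bounded for some $\rho$, it increases to a positive definite limit. The proofs of (I) and (II) then give $\tilde h_2\le\rho$. ∎

We now return to general systems with Hölder continuous second derivative.

**Theorem 2.** *Let $0<p\le1$.*

*(i) For every norm on $\mathbb R^n$ and every $\delta\in(0,1]$, there is an inner product norm such that, on the same $\Omega$,*

$$\tilde h_2\le(2+\delta)h_2,\qquad\tilde b_0\le8\sqrt{n/\delta}\;b_0.$$

*If $B(x_0,2R\eta)\subseteq\Omega$, then $\Omega$ contains the ball $|x-x_0|<R\tilde\eta$, and on this ball*

$$\tilde a_0\le(2+\delta)a_0+8R^p\sqrt{n/\delta}\;b_0.\tag{11}$$

*(ii) There is an absolute constant $C$ such that, for all $n\ge2$ and $\theta>0$, some $C^\infty$ system on $\mathbb R^n$ has $a_0,b_0\le C\theta$ in the maximum norm, but has $\tilde b_0\ge\theta\sqrt n$ in every inner product norm and on every domain containing the segment $[x_0,x_0+d]$.*

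*Proof.* Let $\eta=1$, and choose $B_2$ as in the proof of Theorem 1. Apply Lemma 4 with

$$q=2,\qquad\lambda_2=2\sqrt{1+\delta}\le2+\delta,\qquad t=2(1+\delta)\le4.$$

These values satisfy (9). We get $\tilde\eta\le1$ and the bound on $\tilde h_2$. By (III) and (IV),

$$|\Gamma_0(F''(x)-F''(y))(u,v)|\le\sqrt{n/\delta}\;t^{1+p/2}\,b_0\,|x-y|^p|u||v|.$$

Since $t^{1+p/2}\le8$, the bound on $\tilde b_0$ follows. The inclusion of balls follows from (III). On the smaller ball, $\tilde a_0\le\tilde h_2+R^p\tilde b_0$, which gives (11). Part (ii) is proved in Example 2. ∎

For the conditions (3), the two theorems have the following consequence.

**Corollary 3.** *Let $0<p\le1$ and $R>1$.*

*(i) For each $a<r_0/2$ there is $c=c(a,R)>0$ with this property. If $a_0\le a$, $b_0\le c/\sqrt n$ and $B(x_0,2R\eta)\subseteq\Omega$ in some norm, then (3) holds in an inner product norm on the ball $|x-x_0|<R\tilde\eta$.*

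*(ii) For each $a\in(r_0/2,r_0]$, some quadratic system satisfies (3) with $a_0=a$ in the $\ell^1$ norm and violates (3) in every inner product norm.*

*(iii) For all $n\ge2$ there are systems with $a_0,b_0=O(n^{-1/2})$ in the maximum norm that violate (3) in every inner product norm, on every domain containing $[x_0,x_0+d]$.*

*Proof.* For (i), fix $\delta\in(0,1]$ with $(2+\delta)a<r_0$ and take $c$ small in Theorem 2(i). This suffices because $\Phi_p$ has a positive lower bound, independent of $p$, on each compact subset of $[0,r_0)$.

For (ii), use Theorem 1(ii) with $q=2$, $h_2=a$ and $\lambda_2=r_0/a<2$. For (iii), take $\theta=7/\sqrt n$ in Theorem 2(ii), and note that $\Phi_p\le6$ on $[0,r_0]$. ∎

The last theorem shows that no analogue of the factor 2 exists for the maximum norm used in [12].

**Theorem 3.** *Let $1\le r\le\infty$ and $r\ne2$. There is $c=c(r)>0$ such that, for all large $n$, some quadratic system on $\mathbb R^n$ has the following property. In every norm $x\mapsto\|Sx\|_r$ with $S$ invertible, its constant $a_0$ is at least $n^c$ times its value in the Euclidean norm, and that value is positive.*

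This is proved in Example 3.

## 5. Extremal examples

**Example 1 (proof of Theorem 1(ii)).** The idea is to build vectors whose $\ell^1$ norms follow (5) for every choice of signs, while in an inner product norm some choice of signs keeps them bounded.

Put $\Lambda=\max(1,\lambda_2)$. By Lemma 1, we can choose $N\ge1$ with

$$\sqrt{t_N}>\Lambda^{2qN+3}.\tag{12}$$

Let $H=qN+2$. Consider the rooted unordered trees of height at most $H$ in which each vertex has either no children or between $2$ and $q$ children. Write $\bullet$ for the one-vertex tree, of height zero. Write $[T_1,\dots,T_k]$ for the tree whose root has the subtrees $T_1,\dots,T_k$.

Let $X$ have one basis vector $e_T$ for each of these finitely many trees. Give $X$ the $\ell^1$ norm and put $d=e_\bullet$. When all $T_i$ have height less than $H$, define the symmetric $k$-linear maps by

$$B_k(e_{T_1},\dots,e_{T_k})=e_{[T_1,\dots,T_k]}.$$

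If $z$ is supported on such trees, the multinomial theorem gives

$$\|B_k(z,\dots,z)\|=\|z\|^k.\tag{13}$$

Moreover, $d,B_2(z,z),\dots,B_q(z,\dots,z)$ have disjoint supports, because their trees have different root degrees.

Let $\sigma=(\sigma_{j,k})$ be a list of $qN$ signs, indexed by $0\le j<N$ and $k\in\{0,2,\dots,q\}$. Define $z_0^\sigma=d$ and

$$z_{j+1}^\sigma=\frac1{\sqrt{t_{j+1}}}\Big(\sigma_{j,0}\,d+\sum_{k=2}^q\sigma_{j,k}\frac{t_j^{k/2}}{\lambda_k^2}B_k(z_j^\sigma,\dots,z_j^\sigma)\Big).\tag{14}$$

The vector $z_j^\sigma$ is supported on trees of height at most $j$. From (5), (13) and induction,

$$\|z_j^\sigma\|=\sqrt{t_j}\qquad(0\le j\le N).\tag{15}$$

We next attach a tree to each word of signs. Put

$$T_\emptyset=[[\bullet,\bullet],\bullet],\qquad T_{w+}=[T_w,\bullet],\qquad T_{w-}=[T_w,[\bullet,\bullet]].$$

Different words give different trees, since the taller subtree at the root is always $T_w$. Reading $\sigma$ as a word, we get a tree $T_\sigma$ of height $H$ with at most $2qN+2$ internal vertices.

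We now complete the definition of the maps. For $T$ of height less than $H$, let

$$B_2(e_{T_\sigma},e_T)=B_2(e_T,e_{T_\sigma})=\operatorname{sign}\big(z_N^\sigma(T)\big)\,d,$$

where $z_N^\sigma(T)$ is the coefficient of $e_T$. All remaining products of basis vectors are zero. These definitions do not affect (14). Every product of basis vectors has norm at most one, so $\|B_k\|=1$. By (15),

$$B_2(e_{T_\sigma},z_N^\sigma)=\sqrt{t_N}\,d\quad\text{for every }\sigma.\tag{16}$$

Take $x_0=0$ and

$$F(x)=x-d-\sum_{k=2}^q\frac{h_k}{k!}B_k(x,\dots,x).$$

This system has the prescribed constants. Suppose that an inner product norm satisfies $\tilde h_k\le\lambda_kh_k$ for all $k$. Scale it so that $|d|=1$. Then each $B_k$ has norm at most $\lambda_k$.

Assume that the signs before step $j$ have been chosen so that $|z_j^\sigma|\le1$. When we average over the signs at step $j$ in (14), the mixed terms vanish. The mean of $|z_{j+1}^\sigma|^2$ is therefore at most

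$$\frac1{t_{j+1}}\Big(1+\sum_{k=2}^q\frac{t_j^k}{\lambda_k^4}\lambda_k^2\Big)=1.$$

By induction, some $\sigma$ satisfies $|z_N^\sigma|\le1$.

The vector $e_{T_\sigma}$ is obtained from $d$ by at most $2qN+2$ applications of $B_2$, so $|e_{T_\sigma}|\le\Lambda^{2qN+2}$. Now (16) gives $\sqrt{t_N}\le\Lambda^{2qN+3}$, contrary to (12). ∎

**Example 2 (proof of Theorem 2(ii)).** Let $N$ be the largest power of two with $N\le n-1$, so that $N\ge n/2$. Let $W$ be a Hadamard matrix of order $N$, with columns $w_i\in\{\pm1\}^N$. Fix $\chi\in C^\infty(\mathbb R^2)$ with compact support in $(-\frac12,\frac12)^2$ and with $\chi(\xi,\zeta)=\xi\zeta$ near the origin.

Write $x=(s,u,v)\in\mathbb R\times\mathbb R^N\times\mathbb R^{n-N-1}$, and put

$$F(s,u,v)=\Big(s-1,\ \ u+2\theta N^{-2-p}\sum_{i=1}^N\chi(Ns-i,Nu_i)\,w_i,\ \ v\Big).$$

For $x_0=0$ we have $\Gamma_0=I$ and $d=(1,0,0)$.

The terms of the sum have disjoint supports, and each depends on only two coordinates. In the maximum norm it follows that

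$$\|F''(x)\|\le C_1\theta N^{-p},\qquad\|F'''(x)\|\le C_1\theta N^{1-p},$$

where $C_1$ depends only on $\chi$. Hence

$$\|F''(x)-F''(y)\|\le C_1\theta N^{-p}\min(2,N\|x-y\|)\le2C_1\theta\|x-y\|^p.$$

Thus $a_0,b_0\le2C_1\theta$.

Now take any inner product norm, scaled so that $|d|=1$. For $1\le i\le N$,

$$F''\Big(\frac{i-1/2}{N}d\Big)=0,\qquad F''\Big(\frac iNd\Big)\big(d,(0,u,0)\big)=2\theta N^{-p}(0,u_iw_i,0).$$

The two base points lie on $[0,d]$ at distance $1/(2N)$. Therefore $\tilde b_0\ge2\theta\nu_i$, where $\nu_i$ is the norm of the map $u\mapsto u_iw_i$ in the induced norm on $\mathbb R^N$.

Write this induced norm as $(u^TQu)^{1/2}$. Then $\nu_i^2=(w_i^TQw_i)(Q^{-1})_{ii}$. Hadamard's determinant inequality, applied to $W^TQW$ and to $Q^{-1}$, gives

$$\prod_{i=1}^N\nu_i^2\ge\det(W^TQW)\det Q^{-1}=N^N.$$

So some $\nu_i\ge\sqrt N$, and $\tilde b_0\ge2\theta\sqrt N\ge\theta\sqrt n$. ∎

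**Example 3 (proof of Theorem 3).** Take $\gamma,m$ and $G_1,\dots,G_m$ from Lemma 3, with $N=n-m$. Write $\mathbb R^n=\mathbb R^m\oplus Z$, where $Z=\mathbb R^N$, and let $e_1,\dots,e_m$ be the standard basis of the first summand. Define a symmetric bilinear map by

$$B(e_1,e_i)=e_{i+1}\quad(1\le i<m),\qquad B(e_i,u)=G_iu\quad(1\le i\le m,\ u\in Z),$$

with all other products of basis vectors zero. Put

$$F(x)=x-e_1-\tfrac12B(x,x),\qquad x_0=0.$$

In the Euclidean norm, $1\le a_0\le3+6\sqrt m$.

Now let $a$ be the value of $a_0$ in a norm $\|x\|=\|Sx\|_r$, scaled so that $\|e_1\|=1$. Then $\|B\|=a$ and $\|e_i\|\le a^{i-1}$. Hence $G_i$ has norm at most $a^i$ on $(Z,\|\cdot\|)$.

We claim that there is an isomorphism $T:Z\to\ell^r_N$ with

$$\|T\|\,\|T^{-1}\|\le(2m+1)^2.\tag{17}$$

The whole space is isometric to $\ell^r_n$, so it has a subspace $Z'$ isometric to $\ell^r_N$. The intersection $Z_0=Z\cap Z'$ has the same codimension $l\le m$ in $Z$ and in $Z'$.

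Auerbach's lemma gives a basis of unit vectors of $Z/Z_0$ whose coordinate functionals have norm one. Lift these to unit vectors $v_1,\dots,v_l\in Z$ and to functionals $f_1,\dots,f_l$ on $Z$. The map

$$z\mapsto\Big(z-\sum_if_i(z)v_i,\ (f_i(z))_i\Big)$$

is an isomorphism of $Z$ onto $Z_0\oplus_1\ell^1_l$. It has norm at most $2m+1$, and its inverse has norm at most one. The same construction applies to $Z'$, which proves (17).

Applying Lemma 3 to $T$, we obtain

$$N^{\gamma/2}<(2m+1)^2\max_{1\le i\le m}a^i.$$

For large $N$ this forces $a>1$, and then $a\ge(2m+1)^{-2/m}N^{\gamma/(2m)}$. Since $m$ depends only on $r$, the theorem holds with any $c\in(0,\gamma/(2m))$. ∎

## 6. Conclusions

For systems in $\mathbb R^n$, we have measured how much the convergence conditions of [12] can gain from the choice of norm. Relative to inner product norms, the largest gain in $a_0$ for quadratic systems, over all dimensions, is exactly 2. The largest gain in $b_0$ for general systems has order $\sqrt n$, for every $p\in(0,1]$. Relative to the maximum norm in its best basis, the gain can be a power of $n$ already for quadratic systems. These results concern the hypotheses of the convergence theorem, since the iterates are the same in every norm.

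We have not determined the boundary case of Theorem 1, the best factor in a fixed dimension, or the best exponent in Theorem 3.
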